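# A regularized dyadic-memory descent ascent algorithm for nonconvex-concave minimax problems with biased, heavy-tailed and corrupted gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods for nonconvex-concave minimax problems are built from estimates of gradient differences. We determine, up to one logarithm, how much bias these estimates may carry. On a domain of diameter $D$, we give an algorithm that finds an $\varepsilon$-stationary point even when every difference has an adversarial bias of $\tilde\Theta(\varepsilon/D)$ times the distance between the two points. No algorithm tolerates $16\varepsilon/D$. The new ingredient is a memory term that repels the dual variable from its own past at every dyadic time scale. As a consequence, if the sample gradients are Lipschitz only in the $p$th moment, $1<p\le2$, then $\tilde{\mathcal O}(\varepsilon^{-(3p-2)/(p-1)})$ samples suffice, even when a fraction $\tilde\Theta(\varepsilon^{p/(p-1)})$ of them is arbitrarily corrupted. We prove that both exponents are optimal among randomized algorithms.

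## 1 Introduction

We study the problem
$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ g(x,y)=\mathbb E[G(x,y,\zeta)],\tag{1.1}
$$
where $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$ are compact and convex, and $g$ is smooth and concave in $y$. The goal is an $\varepsilon$-stationary point of $g$, also called a game-stationary point. Such problems arise in robust and adversarial learning, where data can be heavy-tailed or partly corrupted.

Zhang and Xu [1] combined dual regularization with recursive momentum in their algorithm FORMDA and proved the bound $\tilde{\mathcal O}(\varepsilon^{-6.5})$. Zhang et al. [2] obtained $\mathcal O(\varepsilon^{-5})$ under bounded variance, and $\mathcal O(\varepsilon^{-4.5})$ when the sample gradients are also mean-square Lipschitz. All three bounds assume unbiased gradients with finite variance.

A second line of work measures stationarity by the Moreau envelope of $\Phi(x)=\max_{y\in\mathcal Y}g(x,y)$. Lin et al. [3] proved an $\mathcal O(\varepsilon^{-8})$ bound for stochastic descent ascent, and the exponent $6$ is attained in [4, 5]. Lower bounds appear in [6, 7], and in [8] for strongly concave problems. Zhu et al. [9] treat heavy-tailed noise under this criterion.

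A main difficulty in (1.1) is the accuracy required of the dual gradient. Let $L$ be the smoothness constant and $D$ the diameter of the domain, so that the regularization parameter is $\rho\approx\varepsilon/D$. In [1, Lemma 2.5] the squared dual error has relative weight $L^2/\rho^2$, which calls for errors of order $\varepsilon^2$. A sharper accounting charges $\delta^2/\rho$ for a dual error $\delta$ and compares this with the gain $\varepsilon^2/L$ of a primal step. That still requires $\delta=\mathcal O(\varepsilon^{3/2})$, whereas minimization tolerates errors of order $\varepsilon$. If the error is a bias that cannot be averaged away, such an argument stops at accuracy $\delta^{2/3}$.

In this paper we remove this loss whenever the error in a gradient difference is proportional to the distance between the two points. Write $q=p/(p-1)$, and let $\Delta$ be the initial gap and $\sigma$ the noise level at the initial point.

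- **Bias.** We propose a regularized dyadic-memory descent ascent algorithm (RDMDA). It tolerates an adaptively chosen relative bias of $\tilde\Theta(\varepsilon/D)$, and hence gradient errors of size $\tilde\Theta(\varepsilon)$ (Theorem 2.1). The bias need not be a gradient field, so games that are only close to zero-sum are covered as well.
- **Heavy tails and corruption.** Under $p$th moment assumptions, and for $\Delta\ge\varepsilon D$, RDMDA uses
$$
\tilde{\mathcal O}\Big(\Big(\frac\sigma\varepsilon\Big)^q+\frac{L\Delta}{\varepsilon^2}\Big(\frac{LD}{\varepsilon}\Big)^q\Big)
$$
samples. It withstands a corruption rate of $\tilde\Theta\big((\varepsilon/(\sigma+LD))^q\big)$ (Theorem 2.2). Even for $p=2$, the exponent $4$ improves on the $4.5$ of [2] on compact domains.
- **Optimality.** For $2\varepsilon D\le\Delta\le LD^2$, the bias, the corruption rate and the sample size are optimal in all parameters up to logarithms (Proposition 3.1 and Theorem 3.1).

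### 1.1 Related Works

With exact gradients, Pan et al. [10] showed that game stationarity has deterministic complexity $\Theta(\varepsilon^{-2.5})$. Without concavity, exponentially many queries are needed [11]. For nonconvex minimization with heavy-tailed noise, the optimal exponent is $(3p-2)/(p-1)$ [12], and smooth samples allow $(2p-1)/(p-1)$ [13].

Several parts of RDMDA are known. Dual regularization and primal proximal steps are used in [1, 2, 4, 5]. The gradient estimator is a binary-tree form of SPIDER [14], as in Asi et al. [15]. The inner loop is a variance-reduced forward-backward method [16]. Gradient differences are clipped at a radius proportional to the step in [17]. Allen-Zhu [18] uses logarithmically many anchors, but his anchors attract the iterate, while ours repel the dual variable. The dyadic splitting of a line integral in Lemma 2.4 is in the spirit of Young [19].

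Our lower bound uses the chains of Carmon et al. [20] and the Bernoulli oracle and smoothed progress indicator of Arjevani et al. [21]. Dual links were inserted into such chains in [22, 10]. The new part is the link of Lemma 3.1, whose hidden term depends on dual variables only.

**Notations.** We write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. The projection onto $\mathcal Z$ is $\mathcal P$, its normal cone is $N_{\mathcal Z}$, and $S(a,b)=(a,-b)$. Superscripts $x$ and $y$ denote the blocks of a vector. We set $t_+=\max\{t,0\}$ and $\operatorname{rms}X=(\mathbb EX^2)^{1/2}$. Constants in $\mathcal O$ and $\Omega$ depend at most on $p$, and a tilde hides logarithms.

Section 2 presents the algorithm and its analysis. Section 3 proves the lower bounds, and Section 4 concludes.

## 2 A Regularized Dyadic-Memory Descent Ascent Algorithm

The algorithm receives a point $z_0\in\mathcal Z$ and an estimate $v_0$ of $\nabla g(z_0)$. After that it uses only an oracle $d(z,z')$ that estimates $\nabla g(z)-\nabla g(z')$. With the constants $L,D,\Delta,M$ of the assumptions below and a target $0<\varepsilon\le LD$, set
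$$
\rho=\frac{\varepsilon}{12D},\qquad J=\Big\lceil\log_2\frac{11L(\Delta+5\rho D^2)}{(\rho D)^2}\Big\rceil,\qquad T=2^J,\tag{2.1}
$$
$$
\beta=\frac{\rho}{500J},\qquad \eta=\frac{\beta}{18M^2},\qquad K=\Big\lceil\frac{18M^2}{\beta^2}\Big\rceil.\tag{2.2}
$$
Let $\bar d(z,z')$ be the average of $K$ calls to $d(z,z')$. For an integer $t\ge1$, let $\ell(t)$ be the largest power of two dividing $t$, and put $t^-=t-\ell(t)$. For $t\ge0$, put $[t]_j=2^j\lfloor t/2^j\rfloor$.

---
**Algorithm 1** The descent ascent routine $\mathrm{DA}(\bar z,\bar v,\bar x)$

**Step 1:** Set $u_0=\bar z$. For $k=0,\dots,K-1$, compute
$$
V_k=S\big(\bar v+d(u_k,\bar z)\big)+\big(2L(u_k^x-\bar x),\ \rho(u_k^y-y_0)\big),\qquad u_{k+1}=\mathcal P(u_k-\eta V_k).
$$
**Step 2:** Return $\frac1K\sum_{k=0}^{K-1}u_k$.

---
**Algorithm 2** RDMDA

**Step 1:** Input $z_0$ and $v_0$. Set $t=0$.

**Step 2:** Compute the memory term and the next iterate:
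$$
m_t=4\beta\sum_{j=0}^{J-1}\big(z_t-z_{[t]_j}\big),\qquad z_{t+1}=\mathrm{DA}(z_t,\ v_t+m_t,\ x_t).
$$
**Step 3:** Set $t=t+1$. If $t<T$, compute $v_t=v_{t^-}+\bar d(z_t,z_{t^-})$ and go to Step 2.

**Step 4:** Draw $\hat t$ uniformly from $\{0,\dots,T-1\}$. Set $z^0=z_{\hat t}$ and $v^0=v_{\hat t}+m_{\hat t}$. For $k=0,\dots,J-1$, compute
$$
z^{k+1}=\mathrm{DA}(z^k,v^k,x_{\hat t}),\qquad v^{k+1}=v^k+\bar d(z^{k+1},z^k).
$$
**Step 5:** Return $z_{\rm out}=\mathcal P(z^J-Sv^J/L)$.

---

Two features separate RDMDA from FORMDA and its proximal relatives. First, $v_t$ is linked to $v_{t^-}$ rather than to $v_{t-1}$, so it contains at most $J$ biased increments. Second, the term $m_t$ pulls $x$ towards its past values and pushes $y$ away from them. This releases enough of the potential to pay for any admissible bias. If $\hat t$ is drawn in advance, only $\mathcal O(J)$ vectors need to be stored.

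We now state the assumptions.

**Assumption 2.1.** The gradient $\nabla g$ is $L$-Lipschitz on $\mathcal Z$, and $g(x,\cdot)$ is concave for each $x$. Moreover, $\operatorname{diam}\mathcal Z\le D$ and $\Phi(x_0)-\min_{\mathcal X}\Phi\le\Delta$.

**Assumption 2.2.** We have $\|v_0-\nabla g(z_0)\|\le\rho D$. For some $M\ge L$, each oracle call satisfies, conditionally on the past,
$$
\big\|\mathbb E\,d(z,z')-\big(\nabla g(z)-\nabla g(z')\big)\big\|\le\beta\|z-z'\|,\qquad \mathbb E\|d(z,z')\|^2\le M^2\|z-z'\|^2 .
$$

We treat $v_0$ as fixed. The bias may change from call to call and may depend on the whole history. The deviations of successive calls from their conditional means are martingale differences, and $M/\sqrt K\le\beta$. Hence, conditionally on the past,
$$
\operatorname{rms}\big\|\bar d(z,z')-\big(\nabla g(z)-\nabla g(z')\big)\big\|\le2\beta\|z-z'\|.\tag{2.3}
$$

**Definition 2.1.** The residual and the stationarity gap of (1.1) are
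$$
\mathcal R(z)=\operatorname{dist}\big(0,\ S\nabla g(z)+N_{\mathcal Z}(z)\big),\qquad \mathcal G(z)=L\big(z-\mathcal P(z-S\nabla g(z)/L)\big).
$$

For step sizes at most $1/L$, the norm of the gap used in [1] lies between $\|\mathcal G\|$ and $\mathcal R$, by [23, Theorem 10.9] and the proof of the next lemma. We prove upper bounds for $\mathcal R$ and lower bounds for $\|\mathcal G\|$, so both apply to all three measures.

### 2.1 Complexity analysis

We first record how the two measures are related.

**Lemma 2.1.** *Under Assumption 2.1, $\mathcal G$ is $3L$-Lipschitz and $\|\mathcal G\|\le\mathcal R$. For $z\in\mathcal Z$ and any $v$, the point $z^+=\mathcal P(z-Sv/L)$ satisfies*
$$
\mathcal R(z^+)\le2\|\mathcal G(z)\|+3\|v-\nabla g(z)\|.
$$

*Proof.* The first two claims hold because $\mathcal P$ is nonexpansive and $z=\mathcal P(z+\nu/L)$ for $\nu\in N_{\mathcal Z}(z)$. Since $L(z-z^+)-Sv\in N_{\mathcal Z}(z^+)$, we have $\mathcal R(z^+)\le2L\|z-z^+\|+\|v-\nabla g(z)\|$. Finally, $L\|z-z^+\|\le\|\mathcal G(z)\|+\|v-\nabla g(z)\|$. ∎

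Define
$$
g_\rho(z)=g(z)-\frac\rho2\|y-y_0\|^2,\qquad \|z\|_\rho^2=L\|x\|^2+\rho\|y\|^2 .
$$
Since $\rho\le L$, we have $\rho\|z\|^2\le\|z\|_\rho^2$. For any $\phi$ and $\bar x$, the function
$$
g_\rho(z)+\langle\phi,z\rangle+L\|x-\bar x\|^2\tag{2.4}
$$
is $L$-strongly convex in $x$ and $\rho$-strongly concave in $y$. Let $\hat z(\phi,\bar x)$ be its saddle point on $\mathcal Z$. The associated operator
$$
V(z)=S(\nabla g(z)+\phi)+\big(2L(x-\bar x),\ \rho(y-y_0)\big)
$$
satisfies $\langle V(z)-V(z'),z-z'\rangle\ge\|z-z'\|_\rho^2$. Adding the optimality conditions for $\phi$ and $\phi'$ therefore gives
$$
\|\hat z(\phi,\bar x)-\hat z(\phi',\bar x)\|_\rho\le\|\phi-\phi'\|/\sqrt\rho.\tag{2.5}
$$

Algorithm 1 approximately solves (2.4), where $\phi$ is the unknown error of its input gradient.

**Lemma 2.2.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $\phi=\bar v-\nabla g(\bar z)$ and $\hat z=\hat z(\phi,\bar x)$. Then, conditionally on the past,*
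$$
\mathbb E\|\mathrm{DA}(\bar z,\bar v,\bar x)-\hat z\|_\rho^2\le\tfrac1{100}\|\bar z-\hat z\|_\rho^2 .
$$

*Proof.* Put $r_k=\|u_k-\hat z\|$, so that $\|u_k-\bar z\|\le r_k+r_0$. Let $\mathbb E_k$ denote expectation given the history up to $u_k$. By Assumption 2.2, $\|\mathbb E_kV_k-V(u_k)\|\le\beta(r_k+r_0)$. Also,
$$
V_k-V(\hat z)=S\big(d(u_k,\bar z)-\nabla g(\hat z)+\nabla g(\bar z)\big)+\big(2L(u_k^x-\hat x),\ \rho(u_k^y-\hat y)\big).
$$
Its conditional root mean square norm is at most $M(r_k+r_0)+Lr_0+2Lr_k\le3M(r_k+r_0)$. Since $\hat z=\mathcal P(\hat z-\eta V(\hat z))$, nonexpansiveness and the choice of $\eta$ yield
$$
\begin{aligned}
\mathbb E_kr_{k+1}^2&\le r_k^2-2\eta\|u_k-\hat z\|_\rho^2+2\eta\beta(r_k+r_0)r_k+18\eta^2M^2(r_k^2+r_0^2)\\
&\le r_k^2-2\eta\|u_k-\hat z\|_\rho^2+4\eta\beta(r_k^2+r_0^2).
\end{aligned}
$$
We have $4\beta r_k^2\le\|u_k-\hat z\|_\rho^2$ and $\eta K\ge1/\beta$. Summing over $k$ gives
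$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|u_k-\hat z\|_\rho^2\le5\beta r_0^2\le\frac{5\beta}{\rho}\|\bar z-\hat z\|_\rho^2 .
$$
Jensen's inequality and $5\beta/\rho\le1/100$ finish the proof. ∎

For $0\le t<T$, write
$$
e_t=v_t-\nabla g(z_t),\qquad \phi_t=e_t+m_t,\qquad \hat z_{t+1}=\hat z(\phi_t,x_t).
$$
Let $a_t=\hat z_{t+1}-z_t$ be the ideal step and $h_{t+1}=z_{t+1}-\hat z_{t+1}$ the error of the inner loop. Set $h_0=0$ and $\phi_{-1}=\phi_0$. Our potential function is
$$
\Psi_t=g_\rho(\hat z_{t+1})-\langle\phi_t,h_{t+1}\rangle\quad(0\le t<T),\qquad \Psi_{-1}=\Phi(x_0)+\tfrac98\rho D^2 .
$$
The next estimate contains no term $\|\phi_t\|^2/\rho$. The error enters only through its work along the path and through its increments.

**Lemma 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold. For $0\le t<T$,*
$$
\Psi_t-\Psi_{t-1}\le-\frac18\|a_t\|_\rho^2+2\|h_t\|_\rho^2-\langle\phi_t,z_{t+1}-z_t\rangle+\frac2\rho\|\phi_t-\phi_{t-1}\|^2 .
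$$

*Proof.* Let $t\ge1$, and put $b=\hat y_{t+1}-\hat y_t=a_t^y+h_t^y$. Primal optimality of $\hat x_{t+1}$ and dual optimality of $\hat y_t$ in their respective problems (2.4) give
$$
g_\rho(\hat z_{t+1})+\langle\phi_t^x,\hat x_{t+1}-\hat x_t\rangle+L\|a_t^x\|^2\le g_\rho(\hat x_t,\hat y_{t+1})+L\|h_t^x\|^2,
$$
$$
g_\rho(\hat x_t,\hat y_{t+1})+\langle\phi_{t-1}^y,b\rangle+\frac\rho2\|b\|^2\le g_\rho(\hat z_t).
$$
Add these and substitute $\hat z_{t+1}-\hat z_t=z_{t+1}-z_t-h_{t+1}+h_t$. With $\delta=\phi_t-\phi_{t-1}$, we obtain
$$
\Psi_t-\Psi_{t-1}+\langle\phi_t,z_{t+1}-z_t\rangle\le-L\|a_t^x\|^2+L\|h_t^x\|^2-\frac\rho2\|b\|^2+\langle\delta^y,b\rangle-\langle\delta,h_t\rangle .
$$
The last two terms total at most $\frac2\rho\|\delta\|^2+\frac\rho4\|b\|^2+\frac\rho4\|h_t\|^2$. The claim now follows from $\|b\|^2\ge\frac12\|a_t^y\|^2-\|h_t^y\|^2$ and $\rho\le L$.

For $t=0$, compare $\hat x_1$ with $x_0$ and use $\|\phi_0\|\le\rho D$. This gives
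$$
\Psi_0+\langle\phi_0,z_1-z_0\rangle=g_\rho(\hat z_1)+\langle\phi_0,a_0\rangle\le\Phi(x_0)-L\|a_0^x\|^2+\rho D^2 .
$$
Since $\|a_0^y\|\le D$, the right side is at most $\Psi_{-1}-\frac18\|a_0\|_\rho^2$. ∎

We now come to the central step. Define the quadratic variations of the path at the dyadic scales:
$$
Q_j=\sum_{i=0}^{T/2^j-1}\mathbb E\|z_{(i+1)2^j}-z_{i2^j}\|^2,\qquad Q=\sum_{j=0}^{J-1}Q_j .
$$
Apart from the initial error, the errors can do work at most $\beta Q$. The memory term absorbs $2\beta Q$, at a price that involves only the finest scale.

**Lemma 2.4.** *Suppose that Assumptions 2.1 and 2.2 hold. Then $\operatorname{rms}\|\phi_t\|\le\rho D+6\beta JD$ for $0\le t<T$, and*
$$
\mathbb E\sum_{t=0}^{T-1}\Big(-\langle\phi_t,z_{t+1}-z_t\rangle+\frac2\rho\|\phi_t-\phi_{t-1}\|^2\Big)\le\rho D^2+\frac{\rho}{200}Q_0 .\tag{2.6}
$$

*Proof.* For $1\le s<T$, let $\epsilon_s=e_s-e_{s^-}$. By (2.3), $\operatorname{rms}\|\epsilon_s\|\le2\beta\operatorname{rms}\|z_s-z_{s^-}\|$. Deleting the nonzero binary digits of $t$ one at a time shows that
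$$
e_t=e_0+\sum_{s\ge1:\ s\le t<s+\ell(s)}\epsilon_s .\tag{2.7}
$$
This sum has at most $J$ terms, and $\|m_t\|\le4\beta JD$. The first claim follows.

*Work of the errors.* By (2.7),
$$
\sum_t\langle e_t,z_{t+1}-z_t\rangle=\langle e_0,z_T-z_0\rangle+\sum_{s=1}^{T-1}\langle\epsilon_s,z_{s+\ell(s)}-z_s\rangle .
$$
By the Cauchy–Schwarz inequality, which needs no independence,
$$
\mathbb E|\langle\epsilon_s,z_{s+\ell(s)}-z_s\rangle|\le\beta\,\mathbb E\|z_s-z_{s-\ell(s)}\|^2+\beta\,\mathbb E\|z_{s+\ell(s)}-z_s\|^2 .
$$
As $s$ ranges over $1,\dots,T-1$, the intervals $[s-\ell(s),s]$ and $[s,s+\ell(s)]$ list every dyadic subinterval of $[0,T]$ of length $1,2,\dots,T/2$ exactly once. Therefore
$$
\mathbb E\sum_t\langle e_t,z_{t+1}-z_t\rangle\ge-\rho D^2-\beta Q .\tag{2.8}
$$

*Work of the memory.* For integers $0\le a<b\le T$,
$$
\sum_{t=a}^{b-1}\langle z_t-z_a,z_{t+1}-z_t\rangle=\frac12\|z_b-z_a\|^2-\frac12\sum_{t=a}^{b-1}\|z_{t+1}-z_t\|^2 .
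$$
Summing over the same dyadic intervals gives
$$
\mathbb E\sum_t\langle m_t,z_{t+1}-z_t\rangle=2\beta(Q-JQ_0).\tag{2.9}
$$

*Increments.* By (2.7), $\epsilon_s$ occurs in $e_t-e_{t-1}$ only for $t=s$ or $t=s+\ell(s)$. For a given $t$, at most one $s$ occurs for each value of $\ell(s)$. Hence
$$
\sum_{t=1}^{T-1}\mathbb E\|e_t-e_{t-1}\|^2\le2J\sum_s\mathbb E\|\epsilon_s\|^2\le8J\beta^2Q .
$$
Similarly, $m_t-m_{t-1}=4\beta\sum_j\big((z_t-z_{t-1})-(z_{[t]_j}-z_{[t-1]_j})\big)$, so
$$
\sum_{t=1}^{T-1}\mathbb E\|m_t-m_{t-1}\|^2\le32J\beta^2(JQ_0+Q).
$$
Since $\rho=500J\beta$, these two bounds imply
$$
\frac2\rho\sum_t\mathbb E\|\phi_t-\phi_{t-1}\|^2\le\frac{80J\beta^2Q+64J^2\beta^2Q_0}{250J\beta}\le\frac\beta2(Q+JQ_0).\tag{2.10}
$$
By (2.8)–(2.10), the left side of (2.6) is at most $\rho D^2-\frac\beta2Q+\frac52\beta JQ_0$. Finally, $\frac52\beta J=\rho/200$. ∎

**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold, so that the relative bias is at most $\beta=\varepsilon/(6000JD)$. Then Algorithm 2 returns a point with $\mathbb E\,\mathcal R(z_{\rm out})^2\le\varepsilon^2$. The number of oracle calls is at most*
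$$
2K(T+J)=\mathcal O\Big(\frac{L(\Delta+\varepsilon D)}{\varepsilon^2}\cdot\frac{M^2}{\beta^2}\Big).
$$

*Proof.* Let $\Sigma=\sum_{t<T}\mathbb E\|a_t\|_\rho^2$. By Lemma 2.2 and $z_{t+1}-z_t=a_t+h_{t+1}$,
$$
\sum_{t\le T}\mathbb E\|h_t\|_\rho^2\le\frac{\Sigma}{100},\qquad \rho Q_0\le1.21\,\Sigma .
$$
Summing Lemma 2.3 and applying Lemma 2.4, we get
$$
\mathbb E\Psi_{T-1}-\Psi_{-1}\le-\Big(\frac18-\frac{2}{100}-\frac{1.21}{200}\Big)\Sigma+\rho D^2\le-\frac{\Sigma}{11}+\rho D^2 .
$$
The point $\hat y_T$ maximizes $g_\rho(\hat x_T,\cdot)+\langle\phi_{T-1}^y,\cdot\rangle$, and $\|h_T\|\le D$. Therefore
$$
\Psi_{T-1}\ge\min_{\mathcal X}\Phi-\tfrac12\rho D^2-2D\|\phi_{T-1}\| .
$$
Lemma 2.4 gives $\mathbb E\|\phi_{T-1}\|\le1.02\rho D$, so $\Sigma\le11(\Delta+5\rho D^2)$. By (2.1),
$$
L\,\mathbb E\|a_{\hat t}\|_\rho^2=L\Sigma/T\le(\rho D)^2 .\tag{2.11}
$$

We turn to Step 4. Put
$$
\phi^k=v^k-\nabla g(z^k),\qquad \hat z^k=\hat z(\phi^k,x_{\hat t}),\qquad r_k=\operatorname{rms}\|z^k-\hat z^k\|_\rho .
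$$
By (2.11), $\sqrt L\,r_0\le\rho D$. Lemma 2.2 gives $\operatorname{rms}\|z^{k+1}-\hat z^k\|_\rho\le r_k/10$. Then (2.3) and (2.5) give
$$
\operatorname{rms}\|\hat z^{k+1}-\hat z^k\|_\rho\le\frac{2\beta}{\rho}\operatorname{rms}\|z^{k+1}-z^k\|_\rho\le\frac{2.2\beta}{\rho}r_k\le\frac{r_k}{200}.
$$
Thus $r_{k+1}\le r_k/8$ and $\operatorname{rms}\|\hat z^J-z_{\hat t}\|_\rho\le1.01r_0$. Since $2^J\ge55L/\rho$, it follows that
$$
L\operatorname{rms}\|\hat x^J-x_{\hat t}\|\le1.01\rho D,\qquad L\operatorname{rms}\|z^J-\hat z^J\|\le8^{-J}\sqrt{L/\rho}\;\rho D\le0.01\rho D .
$$
By Lemma 2.4 and (2.3), we also have $\operatorname{rms}\|\phi^J\|\le\rho D+8\beta JD\le1.02\rho D$.

The optimality condition of $\hat z^J$ implies
$$
\mathcal R(\hat z^J)\le\|\phi^J\|+2L\|\hat x^J-x_{\hat t}\|+\rho D .
$$
Lemma 2.1 now yields $\operatorname{rms}\|\mathcal G(z^J)\|\le4.07\rho D$, and then
$$
\operatorname{rms}\mathcal R(z_{\rm out})\le(2\cdot4.07+3\cdot1.02)\rho D\le12\rho D=\varepsilon .
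$$
Each of the $T+J$ stages makes at most $2K$ calls. ∎

**Remark 2.1.** The theorem also applies to games that are not zero-sum. Let $W$ be a vector field such that $W-S\nabla g$ is $\beta$-Lipschitz and vanishes at $z_0$, for some unknown $g$ satisfying Assumption 2.1. For example, $W$ may be the field of a game in which the second player's payoff differs from $g$ by a $\beta$-smooth function whose gradient vanishes at $z_0$. Take $v_0=SW(z_0)$, $d(z,z')=S(W(z)-W(z'))$ and $M=2L$. Using only evaluations of $W$, RDMDA returns a point with$$
\operatorname{rms}\operatorname{dist}\big(0,\ W(z_{\rm out})+N_{\mathcal Z}(z_{\rm out})\big)\le\varepsilon+\beta D=\mathcal O(\beta DJ).
$$
The number of evaluations is polynomial and independent of the dimension.

### 2.2 Heavy-tailed and corrupted samples

We now build the oracle from samples. Fix $1<p\le2$, and recall that $q=p/(p-1)$.

**Assumption 2.3.** For all $z,z'\in\mathcal Z$, we have $\mathbb E\nabla G(z,\zeta)=\nabla g(z)$ and
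$$
\mathbb E\|\nabla G(z,\zeta)-\nabla G(z',\zeta)\|^p\le L^p\|z-z'\|^p,\qquad \mathbb E\|\nabla G(z_0,\zeta)-\nabla g(z_0)\|^p\le\sigma^p .
$$
A clean answer consists of the gradients of one fresh sample at the requested points. Conditionally on the past, the law of each actual answer is within total variation distance $\alpha$ of the clean law.

This model includes an adversary who sees the sample and the history and replaces the answer with probability at most $\alpha$. Individual samples need not be concave or uniformly smooth.

**Theorem 2.2.** *Suppose that Assumptions 2.1 and 2.3 hold and $0<\varepsilon\le LD$. Choose (2.1)–(2.2) for the accuracy $\varepsilon/4$. There is $c_p>0$, depending only on $p$, with the following property. If*
$$
\alpha\le c_p\Big(\frac{\varepsilon}{\sigma+LDJ}\Big)^q,
$$
*then RDMDA with the estimators defined below returns a point with $\mathcal R(z_{\rm out})\le\varepsilon$ with probability at least $3/4$. It uses*
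$$
\mathcal O\Big(\Big(\frac\sigma\varepsilon\Big)^q+\frac{L(\Delta+\varepsilon D)}{\varepsilon^2}\Big(\frac{LDJ}{\varepsilon}\Big)^q\Big)
$$
*samples, each evaluated at no more than two points.*

*Proof.* Put $\Lambda=L(2L/\beta)^{q-1}$, so that $L^p\Lambda^{1-p}=\beta/2$. Let $d(z,z')$ be the reported gradient difference, projected onto the ball of radius $\Lambda\|z-z'\|$ about zero.

For a clean answer, the relative bias is at most $L^p\Lambda^{1-p}=\beta/2$, and the relative second moment is at most $L^p\Lambda^{2-p}=\Lambda\beta/2$. Corruption adds at most $2\alpha\Lambda$ and $\alpha\Lambda^2$, respectively. For small $c_p$,
$$
\alpha\le\frac12\Big(\frac{\beta}{2L}\Big)^q=\frac{\beta}{4\Lambda}.
$$
So the oracle conditions of Assumption 2.2 hold with $M^2=\Lambda\beta\ge L^2$, and $M^2/\beta^2=\frac12(2L/\beta)^q$.

Let $v_0$ be the average of $n=1+\lfloor(3840\sigma/\varepsilon)^q\rfloor$ answers at $z_0$. For small $c_p$, they can be coupled with independent clean answers so that all agree with probability at least $1-n\alpha\ge19/20$. Let $Y_i$ be the errors of the clean answers. If $\sigma=0$, they vanish. Otherwise put $b=\sigma(40n)^{1/p}$.

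With probability at least $39/40$, every $\|Y_i\|\le b$. The truncated vector $Y_i\mathbf 1\{\|Y_i\|\le b\}$ has mean of norm at most $b/(40n)$ and second moment at most $b^2/(40n)$. By Chebyshev's inequality, the average of the truncated vectors has norm at most $2b/n$ with probability at least $39/40$. Hence, with probability at least $9/10$,
$$
\|v_0-\nabla g(z_0)\|\le\frac{2b}{n}\le80\sigma n^{-1/q}\le\frac{\varepsilon}{48}=\rho D .
$$
Conditionally on such a $v_0$, Theorem 2.1 and Markov's inequality give success probability at least $15/16$. The sample count follows from the value of $M^2/\beta^2$. ∎

### 2.3 Nonsmooth Case

Consider the objective $g(x,y)+f(x)-h(y)$, where $f$ and $h$ are convex and continuous. Let $\omega(z)=f(x)+h(y)$ on $\mathcal Z$, and $\omega=+\infty$ elsewhere. In each projected step of length $\gamma$, including the one defining $\mathcal G$, replace $\mathcal P$ by $\operatorname{prox}_{\gamma\omega}$. Replace $N_{\mathcal Z}$ by $\partial\omega$, and include $f-h$ in $\Phi$.

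**Theorem 2.3.** *With these changes, Theorems 2.1 and 2.2 remain valid.*

*Proof.* Include $f-h$ in $g_\rho$ and keep $V$ unchanged. The saddle point of (2.4) is then characterized by $-V(\hat z)\in\partial\omega(\hat z)$. Lemmas 2.1 and 2.2 and inequality (2.5) use only this characterization, monotonicity of $\partial\omega$, and the optimality condition and nonexpansiveness of the proximal map. Lemma 2.3 and the lower bound on $\Psi_{T-1}$ use only saddle point inequalities. Lemma 2.4 is unaffected. ∎

## 3 Lower Bounds

In this section an algorithm may be randomized. At each call it chooses a fixed, arbitrarily large number of points in $\mathcal Z$. It then receives the values and gradients of one fresh sample at all of them, as in [21]. It *succeeds* if its output satisfies $\|\mathcal G\|\le\varepsilon$.

The limits on bias and corruption already appear in one dimension.

**Proposition 3.1.** *Let $\varepsilon\le LD/32$ and $\Delta\ge2\varepsilon D$. In each of the following cases, no algorithm succeeds with probability at least $3/4$ on all admissible instances:*

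1. *it has only $v_0$ and the oracle of Assumption 2.2, with relative bias $16\varepsilon/D$ allowed;*
2. *Assumption 2.3 holds with $\alpha\ge(32\varepsilon/\max\{\sigma,LD\})^q$;*
3. *Assumption 2.3 holds with $\alpha=0$ and $\sigma\ge8\varepsilon$, and it uses at most $\frac14(\sigma/(8\varepsilon))^q$ samples.*

*Proof.* Take $\mathcal X=[0,D]$, $\mathcal Y=\{0\}$, $x_0=0$ and $a=16\varepsilon/D\le L/2$. Let $\zeta$ be Bernoulli with mean $\pi$. Define three sample functions, vanishing at zero, by
$$
G_0'=a(x-D/2),\qquad G_1'=G_0'+\frac\zeta\pi ax,\qquad G_2'=G_0'+\frac\zeta\pi4\varepsilon .
$$
For each mean function, a gradient step of length $1/L$ stays in $\mathcal X$, so $\|\mathcal G\|=|g'|$. Success requires $x\ge7D/16$ for $G_0$, and $x\le5D/16$ for $G_1$ and $G_2$. All initial gaps are at most $2\varepsilon D$.

The mean gradients of $G_0$ and $G_1$ differ by $ax$. Exact answers for $G_0$ are therefore admissible for both in case 1, which proves that case.

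Since $(\mathbb E|\zeta/\pi|^p)^{1/p}=\pi^{-1/q}$, Assumption 2.3 holds for $G_1$ with $\pi=(32\varepsilon/(LD))^q$. It holds for $G_2$ with $\pi=(8\varepsilon/\sigma)^q$ when $\sigma\ge8\varepsilon$. In case 2, one of these probabilities is at most $\alpha$, so the adversary can always report $G_0$.

In case 3, the runs on $G_0$ and $G_2$ coincide with probability at least $3/4$. Their success probabilities then sum to at most $5/4$. ∎

The main term of the sample complexity needs a genuinely minimax instance. We build a chain in which each link lowers $\Phi$ by only $\mathcal O(\varepsilon^2/L)$. Each link can be passed only through a coupling of strength $\mathcal O(\varepsilon/D)$ between two dual variables, and so weak a coupling can be hidden in very rare samples.

Below, $C$ denotes absolute constants that may change from line to line. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Define
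$$
U(a,b)=\tfrac12(a+b_+)_+^2-(a+\tfrac12b_+)_+^2,\qquad H(r,s)=rs\,\chi\big(2+\gamma\ln\sqrt{r^2+s^2}\big),
$$
with $H(0,0)=0$. Outside the unit disc, $H=rs$. The terms of $\nabla^2H$ that differentiate $\chi$ are $\mathcal O(\gamma)$, so we can fix $\gamma>0$ with $\|\nabla^2H\|\le51/50$. We then fix $0<\tau\le1/4$ such that $H=0$ whenever $|r|,|s|<\tau$. One link is the function
$$
\psi(w,r,s)=U(w-r-1,\ s-1)+H(r,s)-\tfrac{13}{25}(r^2+s^2),\qquad \bar\psi(w)=\max_{r,s}\psi(w,r,s).
$$

**Lemma 3.1.** *The function $\psi$ is $\frac1{50}$-strongly concave in $(r,s)$. Both $\nabla\psi$ and $\bar\psi'$ are Lipschitz, and $\bar\psi=0$ on $(-\infty,1]$. There is an absolute constant $B\ge2$ such that*
$$
w+\partial_w\psi(w,r,s)-\bar\psi'(w)\le B-1-|w|\qquad\text{whenever }s\le2 .\tag{3.1}
$$

*Proof.* The partial derivatives
$$
\partial_aU=(a+b_+)_+-(2a+b_+)_+,\qquad \partial_bU=(a+b_+)_+-(a+\tfrac12b_+)_+
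$$
are Lipschitz, and $\partial_aU\le b_+/2$. Thus $\nabla\psi$ is Lipschitz.

For $s<1$, the first term of $\psi$ is the concave function $-\frac12(w-r-1)_+^2$. The other terms have Hessian at most $(\frac{51}{50}-\frac{26}{25})I=-\frac1{50}I$. For $s>1$,
$$
\psi=\Big[\tfrac12(w-r+s-2)_+^2-\tfrac12(r-s)^2\Big]-\big(w-r+\tfrac s2-\tfrac32\big)_+^2-\tfrac1{50}(r^2+s^2),
$$
and the bracket is concave in $(r,s)$. Since $\psi$ is $C^1$, strong concavity follows. The maximizer is therefore Lipschitz in $w$, and so is $\bar\psi'$ by Danskin's theorem. For $w\le1$, both $\psi$ and its gradient in $(r,s)$ vanish at $r=s=0$, so $\bar\psi(w)=0$.

Now consider the homogeneous limit
$$
\psi_\infty(w,r,s)=\lim_{t\to\infty}t^{-2}\psi(tw,tr,ts)=U(w-r,s)+rs-\tfrac{13}{25}(r^2+s^2).
$$
It is strongly concave in $(r,s)$, and $\|\nabla\psi-\nabla\psi_\infty\|\le C$. Hence the two maximizers are within distance $C$ of each other. By Danskin's theorem, $|\bar\psi'-\bar\psi_\infty'|\le C_0$ for an absolute constant $C_0$, where $\bar\psi_\infty=\max_{r,s}\psi_\infty$.

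For $w\ge0$, homogeneity gives $\bar\psi_\infty(w)=\bar\psi_\infty(1)w^2$. Moreover, $\bar\psi_\infty(1)\ge\psi_\infty(1,3,4)=1$. Thus $\bar\psi'(w)\ge2w-C_0$ for $w\ge0$, and $w-\bar\psi'(w)\le C_0-|w|$ for all $w$. Since $\partial_w\psi\le\frac12$ for $s\le2$, inequality (3.1) holds with $B=C_0+2$. ∎

Next we join $N$ links. The primal variable is $x=(\xi,w)$ and the dual variable is $y=(r,s)$, with all four blocks in $\mathbb R^n$. For orthonormal vectors $u_0,\dots,u_N$ and $1\le i\le N$, write
$$
\xi_i=\langle u_i,\xi\rangle,\quad s_i=\langle u_i,s\rangle,\quad w_i=\langle u_{i-1},w\rangle,\quad r_i=\langle u_{i-1},r\rangle,
$$
and set $\xi_0=2$. Fix a smooth, nonnegative, nondecreasing $\varphi$ whose derivative has compact support and equals $1$ on $[-B,B]$. Put
$$
A=50\big(1+3\|\chi''\|_\infty\|\varphi\|_\infty\big),\qquad \Gamma=(AB+3)\|\varphi\|_\infty,
$$
$$
\mu_i=\sum_{l=i}^N\chi(2\xi_l),\qquad P_i=AB\varphi(w_i)+3\chi(s_i)\varphi(\xi_i)\in[0,\Gamma].
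$$
The hard function is $F=\frac12\|\xi\|^2-E+A\,\Xi$, where
$$
E=\sum_{i=1}^N\chi(\xi_{i-1})\Big[\big(1-\chi(\mu_i/2)\big)P_i+\Gamma\chi(\mu_i/2)+3\chi(\mu_i)\varphi(\xi_i)\Big],
$$
$$
\Xi=\tfrac12\|w\|^2-\tfrac{13}{25}\|y\|^2+\sum_{i=1}^N\Big[U(w_i-r_i-1,\ s_i-1)+H(r_i,s_i)-\bar\psi(w_i)\Big].
$$
We split it as $F=F_0+F_1$, with hidden part $F_1=A\sum_iH(r_i,s_i)$. A point has *level at most $k$* if $|\langle u_l,v\rangle|<\tau$ for all $l>k$ and all $v\in\{\xi,w,r,s\}$.

**Lemma 3.2.** *The following statements hold with constants independent of $N$ and $n$.*

1. *$E$ is nondecreasing in $\xi_1,\dots,\xi_N$. Moreover, $0\le E\le CN$, $\|\nabla_\xi E\|\le C\sqrt N$ and $\|\nabla_wE\|+\|\nabla_yE\|\le C$.*
2. *$\nabla F_0$ and $\nabla F_1$ are $C$-Lipschitz, and $F$ is concave in $y$.*
3. *Near a point of level at most $k$, the formula for $F_0$ is unchanged if any vectors $u_l$ with $l>k$ are replaced by zero. The same holds for $F_1$ with $l>k+1$.*

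*Proof.* Monotonicity and the range of $E$ follow from $0\le P_i\le\Gamma$.

Call $i$ *open* if $\xi_{i-1}\ge1$ and $\mu_i\le4$. If $i$ is the first open index, each later open index $i'$ contributes $\chi(2\xi_{i'-1})=1$ to $\mu_i$. So at most five indices are open. Since $\chi\ge0$, we have $(\chi')^2\le2\|\chi''\|_\infty\chi$, and hence $\|\nabla\mu_i\|^2\le C\mu_i$. Also $\|\nabla^2\mu_i\|\le C$. Each open summand of $E$ thus has bounded gradient and Hessian.

Every other summand is locally either zero or $\chi(\xi_{i-1})(\Gamma+3\varphi(\xi_i))$. These summands depend only on $\xi$. Their sum has bounded partial derivatives and a tridiagonal Hessian with bounded entries. This proves part 1 and $\|\nabla^2E\|\le C$.

The links in $\Xi$ use disjoint coordinates. Lemma 3.1 therefore gives the Lipschitz bounds and shows that $\Xi$ is $\frac1{50}$-strongly concave in $y$. The Hessian of $E$ in $y$ has norm at most $3\|\chi''\|_\infty\|\varphi\|_\infty<A/50$. This proves part 2.

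At a point of level at most $k$, the summands of $E$ and $\Xi$ with $i\ge k+2$ vanish locally. So do the terms $\chi(2\xi_l)$ with $l>k$. The summand of $E$ with $i=k+1$ reduces to $AB\chi(\xi_k)\varphi(w_{k+1})$, and the corresponding $U$ term reduces to $-\frac12(w_{k+1}-r_{k+1}-1)_+^2$. Only $H(r_{k+1},s_{k+1})$ can involve $u_{k+1}$. This proves part 3. ∎

Fix an absolute constant $C_1$ with $C_1\sqrt N\ge\|\nabla_\xi E\|+1$ everywhere. For $R\ge1$, define the domains
$$
X=\{\|\xi\|\le C_1\sqrt N\}\times\{\|w\|\le R\},\qquad Y=\{\|y\|\le50R\}.
$$
They do not depend on the vectors $u_i$. We show that every approximately stationary point lies at the end of the chain, even when the dual tolerance grows with $R$.

**Lemma 3.3.** *We have $\max_YF(0,\cdot)-\min_X\max_YF\le CN$. Moreover, there are absolute constants $\theta\in(0,\frac12]$ and $R_0\ge1$ with the following property. If $R\ge R_0$ and $(x,y)\in X\times Y$ satisfies*
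$$
\operatorname{dist}\big(0,\nabla_xF+N_X(x)\big)\le\theta,\qquad \operatorname{dist}\big(0,-\nabla_yF+N_Y(y)\big)\le\theta R,
$$
*then $\xi_N\ge2$.*

*Proof.* Let $y^*$ be the unconstrained maximizer of $\Xi(w,\cdot)$. Since $\|\nabla_y\Xi(w,0)\|\le\|w\|$, we have $\|y^*\|\le50\|w\|$, so $y^*\in Y$. By the definition of $\bar\psi$ and Danskin's theorem,
$$
\Xi(w,y^*)=\tfrac12\|w\|^2,\qquad \nabla_w\Xi(w,y^*)=w .
$$
Together with $0\le E\le CN$, this proves the first claim.

We next show that $x$ is interior. Choose $\nu\in N_Y(y)$ with $\|\nabla_yF-\nu\|\le\theta R$. Strong concavity and $\langle\nu,y^*-y\rangle\le0$ give
$$
\frac A{50}\|y-y^*\|^2\le\langle A\nabla_y\Xi(w,y)-\nu,\ y^*-y\rangle\le(\theta R+C)\|y-y^*\| .
$$
Consequently $\|\nabla_wF-Aw\|\le C(\theta R+1)$. If $\|w\|=R$, the outward radial component of $\nabla_wF$ is at least $AR-C(\theta R+1)$. This is at least $1$ for small $\theta$ and large $R_0$. Adding a normal vector can only increase that component, which contradicts the primal condition. So $\|w\|<R$. The choice of $C_1$ excludes $\|\xi\|=C_1\sqrt N$ in the same way. Hence $\|\nabla_xF\|\le\frac12$.

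Suppose that $\xi_N<2$, and let $i\ge1$ be the first index with $\xi_i<2$. Then $\chi(\xi_{i-1})=1$.

If $\mu_i\ge2$, or if $\mu_i<2$ and $s_i\ge2$, then $\partial_{\xi_i}E\ge3\varphi'(\xi_i)$. Considering $\xi_i\ge-B$ and $\xi_i<-B$ separately, we get
$$
\partial_{\xi_i}F\le\xi_i-3\varphi'(\xi_i)\le-1 .
$$
Otherwise $\mu_i<2$ and $s_i<2$. Then $\partial_{w_i}E=AB\varphi'(w_i)$, and (3.1) gives
$$
\partial_{w_i}F\le A\big(B-1-|w_i|-B\varphi'(w_i)\big)\le-A .
$$
Both cases contradict $\|\nabla_xF\|\le\frac12$. ∎

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following holds. Let $1<p\le2$, $\varepsilon\le cLD$ and $2\varepsilon D\le\Delta\le LD^2$. Suppose that an algorithm succeeds with probability at least $3/4$ on every instance, in every dimension, satisfying Assumptions 2.1 and 2.3 with $\alpha=0$. Then its worst-case number of samples is*
$$
\Omega\Big(\Big(\frac\sigma\varepsilon\Big)^q+\frac{L\Delta}{\varepsilon^2}\Big(\frac{LD}{\varepsilon}\Big)^q\Big).
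$$

*Proof.* Proposition 3.1 gives the first term when $\sigma\ge8\varepsilon$. Otherwise the second term dominates it, so it remains to prove the second.

*Scaling.* Choose an absolute constant $C_2\ge1$ such that $\nabla F_0$ and $\nabla F_1$ are $C_2/2$-Lipschitz. For a small absolute constant $c_1$, set
$$
\lambda=\frac{2C_2\varepsilon}{\theta L},\qquad R^2=\frac{D}{200\lambda},\qquad N=\Big\lfloor\frac{c_1L\Delta}{\varepsilon^2}\Big\rfloor,\qquad \pi=R^{-2q}.
$$
Let $\zeta$ be Bernoulli with mean $\pi$. On $\mathcal X=\lambda X$ and $\mathcal Y=\lambda RY$, with $z_0=0$, define
$$
G(x,y,\zeta)=\frac{L\lambda^2}{C_2}\Big(F_0+\frac\zeta\pi F_1\Big)\Big(\frac x\lambda,\frac y{\lambda R}\Big).
$$
The set $\mathcal Y$ has radius $D/4$. We have $\lambda^2N\le Cc_1\Delta/L\le Cc_1D^2$ and $\lambda R=D/(200R)$. Choosing first $c_1$ and then $c$ small ensures that $N\ge1$, $R\ge R_0$, $\operatorname{diam}\mathcal Z\le D$, and that the initial gap is at most $\Delta$.

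The scaled $F_0$ is $L/2$-smooth. The scaled $F_1$ depends only on $y$, so it is $L/(2R^2)$-smooth. Its gradient vanishes at $z_0$. Since $(\mathbb E|\zeta/\pi|^p)^{1/p}=R^2$, Assumptions 2.1 and 2.3 hold.

*Successful points.* Suppose that $\|\mathcal G(z)\|\le\varepsilon$. Lemma 2.1 with $v=\nabla g(z)$ gives a point $z^+$ with $\mathcal R(z^+)\le2\varepsilon$ and $\|z-z^+\|\le\varepsilon/L\le\lambda$. In the unscaled variables, $z^+$ satisfies the hypotheses of Lemma 3.3. Thus the unscaled version of $z$ has $\xi_N\ge1$.

*Information.* Suppose that the algorithm makes $I\le N/(10\pi)$ calls. Draw $(u_0,\dots,u_N)$ uniformly among orthonormal frames in $\mathbb R^n$. Condition on the random seed and on $\zeta_1,\dots,\zeta_I$, and put $k_t=\zeta_1+\dots+\zeta_t$ with $k_0=0$.

Consider a simulated run in which call $t$ is answered with $u_l$ replaced by zero for all $l>k_t$. Treat the output as call $I+1$. The points of call $t$ then depend only on the $u_l$ with $l\le k_{t-1}$. Given these vectors, each later $u_l$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. For every unscaled block $v$ of such a point, Chebyshev's inequality gives
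$$
\Pr\big(|\langle u_l,v\rangle|\ge\tau\big)\le\frac{C(N+R^2)}{\tau^2(n-N)} .
$$
For large $n$, a union bound shows that with probability at least $9/10$ every point of every call $t$ has level at most $k_{t-1}$. On this event, part 3 of Lemma 3.2 shows by induction that the simulated and real runs coincide. Indeed, $F_1$ is present only when $\zeta_t=1$, and then $k_t=k_{t-1}+1$.

By Markov's inequality, $\Pr(k_I\ge N)\le I\pi/N\le1/10$. With probability at least $4/5$, the output therefore has $|\xi_N|<\tau$ and fails. The same failure probability holds for some fixed frame. Finally,
$$
\frac{N}{10\pi}=\Omega\Big(\frac{L\Delta}{\varepsilon^2}\Big(\frac{LD}{\varepsilon}\Big)^q\Big).\qquad∎
$$

## 4 Conclusions

Adding a dyadic memory term to regularized descent ascent lets it tolerate a relative bias within one logarithm of the limit for any algorithm. With clipped gradient differences, the method attains the optimal sample complexity $\tilde\Theta(\varepsilon^{-(3p-2)/(p-1)})$ and the optimal corruption rate $\tilde\Theta(\varepsilon^{p/(p-1)})$ together. It also covers convex nonsmooth terms and games that are close to zero-sum.

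Our results have three limits. The upper and lower bounds differ by logarithmic factors. RDMDA has an inner loop, unlike FORMDA. The samples in the hard instance are not all concave or $L$-smooth, so Theorem 3.1 does not apply under the stronger per-sample assumptions of [1].
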